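# Memory-Independent Heterogeneity Bounds for Policy Gradient over FIR Policies in Domain Randomized LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization trains one controller on many simulated systems, and that controller often has memory. For the linear quadratic regulator (LQR) with finite impulse response (FIR) policies of order $H$, policy gradient is known to converge globally when the $M$ sampled systems lie within $e^{-\Theta(H\log H)}$ of each other. We first prove global linear convergence under a heterogeneity bound that does not depend on $H$. The bound is inverse polynomial in $M$, the initial cost and the size of the input matrices. Second, we show that a bound $e^{-O(\sqrt H)}$ suffices for every $M$. Finally, we construct two-dimensional systems on which policy gradient is trapped away from the optimum. Together, these results identify the admissible heterogeneity as $\exp(-\Theta(\min\{\sqrt H,\log M\}))$.

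## I. Introduction

Domain randomization (DR) minimizes a control cost averaged over randomly drawn simulators [1], usually by policy gradient (PG). Memory enlarges the collections of systems that one policy can stabilize, so it is important to know how memory affects the optimization.

Fujinami, Lee, Tsiamis, Matni and Pappas [2] studied this question for LQR with FIR policies of order $H$. They proved that PG reaches an $\epsilon$-optimal policy in $O(1/\epsilon)$ steps if the initial cost is at most eight times the optimum and the systems are sufficiently close. Their admissible distance is below $(32H\bar J_\star)^{-3(H-1)}$, where $\bar J_\star\ge1$ bounds the individual optimal costs. They asked whether the heterogeneity condition can be relaxed or is fundamental, and singled out its decay in $H$. We show that the dependence on $H$ can be removed for any fixed number $M$ of systems, and that no condition on the distance can be independent of both $H$ and $M$.

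### A. Related Work

*a) Policy gradient with domain randomization.* Gradient domination for one system is due to Fazel et al. [3]; see also [4]. For several nearby systems and static gains, global convergence was proved in [5], and linear rates in [6], [7]. The result of [7] allows any initial cost, with a threshold defined by compactness. Policy iteration is treated in [8], where gradient domination is assumed. These analyses need nondegenerate noise, which is lost when the state history is stacked. To our knowledge, [2] is the best available guarantee for FIR policies.

*b) Simultaneous stabilization.* The benefits of dynamic feedback for stabilizing several plants are studied in [9]. A two-plant LQR objective with a spurious minimum appears in [10]. In our counterexample the dimension and the initial cost stay bounded while the plants become arbitrarily close.

*c) Analytic tools.* We use a matrix form of the Carleson and Richter–Sundberg formulas for the Dirichlet integral of an outer function [11], [12], which we prove below. Our dilation argument is in the spirit of Pohozaev identities, and our $\ell^1$ estimate is modeled on Baxter's inequality [13]. The counterexample uses the Szegő recursion with constant coefficients [14] and the sensitivity of multiple roots on the stability boundary [15].

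### B. Contribution

- We prove that PG converges globally under a heterogeneity bound independent of $H$, or alternatively under a bound $e^{-O(\sqrt H)}$ independent of $M$.
- We obtain a linear rate. The gradient domination constant is $9/2$ times the optimal cost, compared with $e^{\Theta(H\log H)}$ in [2].
- We show that the joint dependence on $H$ and $M$ is optimal up to a constant factor in the exponent.

## II. Problem Formulation

The sampled systems are
$$x_{t+1}=A^ix_t+B^iu_t+w_t,\qquad i=1,\dots,M,$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and i.i.d. noise $w_t\sim\mathcal N(0,I)$. An FIR policy of order $H$ is $u_t=\sum_{h<H}K_hx_{t-h}$. Its cost $J^i(K)$ is the long-run average of $\mathbb E[x_t^\top Qx_t+u_t^\top u_t]$, where $Q\succeq I$. Let $\mathcal K$ be the set of policies that stabilize all $M$ systems. The sample average objective and the PG update are
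$$J_{SA}=\frac1M\sum_iJ^i,\qquad K^{(n+1)}=K^{(n)}-\alpha\nabla J_{SA}(K^{(n)}).$$
Put $J^\star=\inf_{\mathcal K}J_{SA}$ and $\mathcal K_\zeta=\{K\in\mathcal K:J_{SA}(K)\le\zeta\}$. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Frobenius norm, and set
$$\Delta_{ij}=[A^i-A^j\ \ B^i-B^j],\quad \varepsilon_{\rm het}=\max_{i,j}\|\Delta_{ij}\|,\quad \tau_B=\max\{1,\max_i\|B^i\|\}.$$

We work in the frequency domain. Integrals are over the unit circle with normalized arc length. For a matrix function $Y=\sum_t\hat Y_tz^t$, let
$$\|Y\|_p^p=\int|Y|^p,\qquad \|Y\|_{\mathcal W}=\sum_t|\hat Y_t|,\qquad \|Y\|_{\mathcal D}^2=\sum_{t\ge0}(t+1)|\hat Y_t|^2 .$$
The last is the Dirichlet norm and is used only for analytic $Y$. Policies, directions and gradients are identified with polynomials such as $K(z)=\sum_{h<H}K_hz^h$, so their Frobenius norm is $\|\cdot\|_2$. The closed-loop responses are
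$$X_i=(I-zA^i-zB^iK)^{-1},\qquad \Phi_i=\begin{bmatrix}X_i\\KX_i\end{bmatrix}.$$
The policy stabilizes system $i$ exactly when this inverse exists for all $|z|\le1$. In that case $J^i(K)=\|Q^{1/2}X_i\|_2^2+\|KX_i\|_2^2\ge\|\Phi_i\|_2^2\ge d_x$.

**Example II.1.** The scalar system $x_{t+1}=u_t+w_t$ has optimal cost $1$. Let $p$ be the polynomial of degree $H$ from Lemma E.1. The policy $K=(1-p)/z$ has cost at most $2e-1$. Yet it fails to stabilize the system with $A=p(1)\le e^{-\sqrt H/2}$ in place of $A=0$.

Thus sublevel sets contain extremely fragile policies. An argument that perturbs the model uniformly over a sublevel set, as in [2], cannot give a threshold independent of $H$. We will show that fragile policies cannot be nearly stationary.

## III. Global Convergence of Policy Gradient

**Assumption III.1 (Initial Stabilization).** $K^{(0)}\in\mathcal K$. We write $\zeta_0=J_{SA}(K^{(0)})$.

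Define
$$\omega(\zeta)=\min\{\zeta+2\sqrt{\zeta H},\ H\log(6\sqrt\zeta)\},\qquad \omega=\omega(\zeta_0),\qquad \kappa=2\tau_B\zeta_0\min\{M,e^\omega\}.$$

**Assumption III.2 (Heterogeneity).** $\varepsilon_{\rm het}\le\kappa^{-2C_0}$, with $C_0$ as in the following theorem.

**Theorem III.1 (Global Linear Convergence).** *There is a universal constant $C_0$ such that, under Assumptions III.1 and III.2, $J_{SA}$ has exactly one stationary point in $\mathcal K_{\zeta_0}$, namely its global minimizer. Let $L=\max_{\mathcal K_{\zeta_0}}\|\nabla^2J_{SA}\|$ and $f_{\rm grad}=H^2e^\omega\kappa^{C_0}$. For $0<\epsilon\le\zeta_0$, PG with $\alpha=1/L$ satisfies $J_{SA}(K^{(N)})-J^\star\le\epsilon$ whenever*
$$N\ \ge\ 2L\zeta_0f_{\rm grad}^2+9LJ^\star\log(\zeta_0/\epsilon).$$

**Remark III.1 (Heterogeneity).** The condition
$$\varepsilon_{\rm het}\le(2\tau_B\zeta_0M)^{-2C_0}$$
suffices for all $H$ at once. For fixed $\tau_B$ and $\zeta_0$, a condition $\varepsilon_{\rm het}\le e^{-O(\sqrt H)}$ suffices for all $M$ at once. For fixed $H$, the threshold is inverse polynomial in $\tau_B$ and $\zeta_0$, uniformly in $M$. We have not computed $C_0$.

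**Remark III.2 (Iteration Count).** The first term in $N$ is independent of $\epsilon$ but still depends on $H$. Here $f_{\rm grad}=e^{O(\sqrt H)}$, whereas the corresponding constant in [2] is $e^{\Theta(H\log H)}$. The constant $L$ is the same as in [2].

For the rest of this section both assumptions hold and $\delta=\kappa^{-C_0}$, so that $\varepsilon_{\rm het}\le\delta^2$. We write $a\lesssim b$ if $a\le\kappa^Cb$ for a universal $C$ that does not depend on $C_0$. Since $\kappa\ge2$, a quantity $\lesssim\delta^{1/4}$ can be made smaller than any prescribed power of $1/\kappa$ by enlarging $C_0$. We do this finitely many times. Proofs not given here are in the appendix.

### A. Coercivity and Descent

**Lemma III.1 (Gain Bound).** *If $K$ stabilizes system $j$ and $J^j(K)\le\zeta$, then $\|K_h\|\le e^{\omega(\zeta)}$ for all $h$, and $\|X_j(z)\|\le5\zeta H^2e^{\omega(\zeta)}$ for $|z|\le1$.*

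Taking $\zeta=M\zeta_0$ shows that $\mathcal K_{\zeta_0}$ is bounded and that its limit points stabilize every system. It is therefore compact, $L$ is finite, and a minimizer $K^\star$ exists. The next lemma is standard [4]. Neither lemma uses Assumption III.2.

**Lemma III.2 (Descent).** *For $0<\alpha\le1/L$, the segment between consecutive iterates lies in $\mathcal K_{\zeta_0}$, and step $n$ lowers the cost by at least $\frac\alpha2\|\nabla J_{SA}(K^{(n)})\|_2^2$.*

*Proof.* Let $K\in\mathcal K_{\zeta_0}$ have gradient $g\ne0$. Let $t\le\alpha$ be maximal such that the segment from $K$ to $K-tg$ lies in $\mathcal K_{\zeta_0}$. Then $t>0$, and Taylor's theorem gives $J_{SA}(K-tg)\le J_{SA}(K)-\frac t2\|g\|_2^2<\zeta_0$. Since $\mathcal K$ is open, maximality forces $t=\alpha$. ∎

**Lemma III.3 (Scenario Boundedness).** *For $K\in\mathcal K_{\zeta_0}$ and all $i$, $J^i(K)\le\kappa$. If $M>e^\omega$, then also $H+\|K\|_{\mathcal W}+\|\Phi_i\|_\infty\lesssim1$.*

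### B. Gradient Domination

Let $P_i$ and $F_i$ be the Riccati solution and the static LQR gain of system $i$. Set
$$\Psi_i=I+B^{i\top}P_iB^i,\qquad G_i=(K-F_i)X_i .$$
Completing the square along the impulse response gives
$$\int\Phi_i^*\operatorname{diag}(Q,I)\Phi_i=P_i+\int G_i^*\Psi_iG_i, \tag{1}$$
whose trace is $J^i(K)$. Number the systems so that $\operatorname{tr}P_1$ is smallest. Then $\operatorname{tr}P_1\le J^\star$. Put $F=F_1$.

**Lemma III.4 (Local Strong Convexity).** *There is $r=\kappa^{-C}$, with $C$ universal and independent of $C_0$, such that the convex set $\mathcal B=\{K:\|K-F\|_{\mathcal W}\le r\}$ lies in $\mathcal K$, and $\nabla^2J_{SA}\succeq I/(9J^\star)$ on $\mathcal B$.*

Call $K\in\mathcal K_{\zeta_0}$ *nearly stationary* if $\|\nabla J_{SA}(K)\|_2\le1/f_{\rm grad}$. We show in three steps that such a policy lies in $\mathcal B$.

The first step tests the gradient against the dilation $V(z)\mapsto\lambda V(\lambda z)$ of $V=K-F$. Decreasing $\lambda$ damps slowly decaying responses in all the systems at once.

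**Lemma III.5 (Dirichlet Bound).** *If $K$ is nearly stationary, then $\|G_i\|_{\mathcal D}^2\lesssim\delta+\max_j\|G_j\|_2$ for all $i$. In particular, $\|G_i\|_{\mathcal D}\lesssim1$.*

This bounds the responses in $L^6$, which lets us compare the systems without a stability margin.

**Lemma III.6 (Small Excess Response).** *If $K$ is nearly stationary, then $\|G_i\|_{\mathcal D}\lesssim\delta^{1/4}$ for all $i$.*

The Dirichlet norm does not control $\|\cdot\|_{\mathcal W}$. We close this gap by using stationarity again, in an induction over the taps of the policy.

**Lemma III.7 (Localization).** *Every nearly stationary policy lies in $\mathcal B$.*

The minimizer $K^\star$ is nearly stationary, so it also lies in $\mathcal B$. Strong convexity on $\mathcal B$ now gives, for every nearly stationary $K$,
$$J_{SA}(K)-J^\star\le\tfrac92J^\star\|\nabla J_{SA}(K)\|_2^2. \tag{2}$$

### C. Proof of Theorem III.1

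All stationary points in $\mathcal K_{\zeta_0}$ lie in $\mathcal B$, where $J_{SA}$ is strongly convex. Hence $K^\star$ is the only one.

By Lemma III.2, a step from an iterate that is not nearly stationary lowers the cost by at least $1/(2Lf_{\rm grad}^2)$. There are at most $2L\zeta_0f_{\rm grad}^2$ such steps. By (2), every other step multiplies the optimality gap by at most $1-1/(9LJ^\star)$. The gap starts below $\zeta_0$ and never increases, which gives the bound on $N$. ∎

## IV. Necessity of the Heterogeneity Bound

**Theorem IV.1 (Failure of Policy Gradient).** *There are universal constants $c,C>0$ with the following property. Whenever $\min\{\sqrt H,\log M\}\ge C$, there are $M$ systems with $d_x=d_u=2$, $Q=I$, $\tau_B\le2$ and*
$$\varepsilon_{\rm het}\le\exp\big(-c\min\{\sqrt H,\log M\}\big),$$
*and a policy $K^{(0)}\in\mathcal K$ with $\zeta_0\le10\le5J^\star$, such that $J_{SA}\ge J^\star+1/M$ on the connected component of $\mathcal K$ containing $K^{(0)}$.*

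By Lemma III.2, PG with any $\alpha\le1/L$ never leaves this component. The initial policy satisfies the factor-eight requirement of [2]. The construction, given in Appendix E, starts from a fragile policy like that of Example II.1 and adds eight systems whose stability constraints enclose it.

Let $\varepsilon^\star(H,M)$ be the supremum of all $\varepsilon$ such that PG with $\alpha=1/L$ converges to the optimal cost on every instance with $\tau_B\le2$, $\zeta_0\le10$ and $\varepsilon_{\rm het}\le\varepsilon$. The two theorems give the following.

**Corollary IV.1.** *As $\min\{H,M\}\to\infty$,*
$$\log\big(1/\varepsilon^\star(H,M)\big)=\Theta\big(\min\{\sqrt H,\log M\}\big).$$

## V. Discussion

Two questions remain open.

- **Exact exponents.** For large $H$, the threshold lies between two negative powers of $M$. Our proofs do not identify the correct power.
- **Special initializations.** Theorem IV.1 uses a deliberately fragile initial policy. It does not exclude a threshold independent of both $H$ and $M$ for static initial policies, or for those produced by the curriculum of [2].

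## VI. Conclusion

For a fixed number of systems and a fixed bound on the initial cost, one heterogeneity bound guarantees global convergence of PG for every FIR order. When the number of systems is unrestricted, the bound must decay with the memory, and the correct decay is $e^{-\Theta(\sqrt H)}$.

## Appendix A. Notation and preliminaries

Write $\langle Y,Z\rangle=\operatorname{Re}\int\operatorname{tr}Y^*Z$ and $\partial=z\,d/dz$. The projection $\Pi_k$ keeps the powers $z^0,\dots,z^{k-1}$, and $\Pi_\infty$ keeps all nonnegative powers. Since $d_x\le\zeta_0$, we have $|Y|\lesssim\|Y\|$ for matrices with $d_x$ columns.

For analytic $Y,Z$ we use the standard inequalities
$$\|Y\|_4^2\le C\|Y\|_2\|Y\|_{\mathcal D},\qquad \|Y\|_6^3\le C\|Y\|_2\|Y\|_{\mathcal D}^2, \tag{A.1}$$
$$\|YZ\|_{\mathcal D}\le\|Y\|_{\mathcal D}\|Z\|_{\mathcal W}+\|Y\|_{\mathcal W}\|Z\|_{\mathcal D},\qquad \|YZ\|_{\mathcal D}\le\|Y\|_{\mathcal D}\sum_t\sqrt{t+1}\,|\hat Z_t|. \tag{A.2}$$
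For (A.1), take $p\in\{4,6\}$, $1/s=1/2-1/p$ and $k=\|Y\|_{\mathcal D}^2/\|Y\|_2^2$. The Hilbert-space-valued Hausdorff–Young inequality and Hölder's inequality give
$$\|Y\|_p\le\Big(\sum_t\big(1+\tfrac{t+1}k\big)|\hat Y_t|^2\Big)^{1/2}\Big(\sum_t\big(1+\tfrac{t+1}k\big)^{-s/2}\Big)^{1/s}\le C\|Y\|_2k^{1/s}.$$
For (A.2), apply Young's convolution inequality after bounding $\sqrt{s+t+1}$ by the sum, or by the product, of $\sqrt{s+1}$ and $\sqrt{t+1}$.

Put $R_i=(I-z(A^i+B^iF_i))^{-1}$ and $S_i=I+zG_iB^i$. Direct multiplication gives
$$X_j^{-1}X_i=I+z\Delta_{ij}\Phi_i,\qquad \Phi_i=\Phi_j(I+z\Delta_{ij}\Phi_i),\qquad X_i=R_i(I+zB^iG_i). \tag{A.3}$$
The derivatives in a policy direction $E$ are
$$\dot X_i=zX_iB^iEX_i,\qquad \dot G_i=S_iEX_i,\qquad \ddot G_i=2zS_iEX_iB^iEX_i .$$
Hence (1) yields
$$dJ^i[E]=2\langle\Psi_iG_i,S_iEX_i\rangle,\qquad \nabla J_{SA}=2\Pi_H\rho,\qquad \rho=\frac1M\sum_iS_i^*\Psi_iG_iX_i^*. \tag{A.4}$$

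## Appendix B. The landscape of a single cost

*Proof of Lemma III.1.* Write $X=X_j$ and $D=X^{-1}$, a polynomial of degree at most $H$. Since $\det X$ has no zeros in the closed disc and $X(0)=I$, we have $\int\log|\det X|=0$. Using $\log^+s\le s^2/2$ for the singular values of $X$,
$$\int\log^+\|D\|\le\int\sum_k\log^-\sigma_k(X)=\int\sum_k\log^+\sigma_k(X)\le\tfrac12\|X\|_2^2 .$$
From $K=(KX)D$ we also get $\int\log^+\|K\|\le\frac12\|KX\|_2^2+\frac12\|X\|_2^2\le\zeta/2$.

By subharmonicity, $\log\|D\|$ and $\log\|K\|$ are at most $\zeta/(1-\lambda)$ on $|z|=\lambda<1$. Cauchy's estimate with $1/\lambda=1+\sqrt{\zeta/H}$ bounds all coefficients of $D$ and $K$ by $e^{\zeta+2\sqrt{\zeta H}}$.

On $|z|=1/(3\sqrt\zeta)$, Cauchy–Schwarz gives $\|X-I\|\le1/2$ and $\|KX\|\le\frac32\sqrt\zeta$. Thus $\|D\|\le2$ and $\|K\|\le3\sqrt\zeta$ there, and the coefficients are also at most $(6\sqrt\zeta)^H$. This proves the first claim.

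It follows that $t\mapsto D(e^{\mathrm it})$ has Lipschitz constant at most $\beta=H^2e^{\omega(\zeta)}$. Let $\sigma$ be the minimum of its least singular value. By the maximum principle, $1/\sigma=\max_{|z|\le1}\|X\|\ge1$. Then
$$\zeta\ge\|X\|_2^2\ge\frac1\pi\int_0^\pi\frac{dt}{(\sigma+\beta t)^2}=\frac1{\sigma(\sigma+\pi\beta)},$$
so $1/\sigma\le5\zeta\beta$. ∎

The next lemma says that an invertible analytic function with bounded Dirichlet norm cannot imitate a nonconstant all-pass filter.

**Lemma B.1.** *Let $T$ be a square matrix function, analytic and invertible near the closed disc, and let $W=T^*T$ on the circle. Suppose $\int W=I$ and $\|W-I\|_2\le\nu$, where $0<\nu\le1/3$. Then*
$$-\log|\det T(0)|^2\le\nu+32\pi^2\nu^2\sum_tt|\hat T_t|^2 .$$

*Proof.* For $A\succ0$ let $\ell(A)=\operatorname{tr}(A-I)-\log\det A\ge0$. The left side of the claim equals $\int\ell(W)$.

Fix $y$ on the circle and put $Z_y(x)=T(x)T(y)^{-1}$. The analytic function $g=\operatorname{tr}(Z_y-I)-\log\det Z_y$, with the branch chosen so that $g(y)=0$, also satisfies $g'(y)=0$. On the circle,
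$$\ell(Z_y^*Z_y)-|Z_y-I|^2=2\operatorname{Re}g,\qquad |x-y|^{-2}=-xy/(x-y)^2 .$$
The function $xg(x)/(x-y)^2$ is analytic and vanishes at $0$, so it has mean zero. Therefore
$$\int\frac{\ell(Z_y^*Z_y)(x)}{|x-y|^2}\,dx=\int\frac{|Z_y(x)-I|^2}{|x-y|^2}\,dx. \tag{B.1}$$

Let $\mathcal G=\{y:|W(y)-I|\le1/2\}$. Its complement has measure at most $b=4\nu^2<1/2$. For $y\in\mathcal G$ we have $\|W(y)^{-1}\|\le2$, and so for every $x$,
$$\ell(W(x))-\ell(Z_y^*Z_y)(x)=\operatorname{tr}\big[(W(x)-I)(W(y)-I)W(y)^{-1}\big]-\ell(W(y)^{-1})\le|W(x)-I|.$$
The arc of measure $2b$ centered at $x$ meets $\mathcal G$ in measure at least $b$, and $|x-y|\le2\pi b$ on it. Averaging over this intersection gives
$$\ell(W(x))\le|W(x)-I|+4\pi^2b\int_{\mathcal G}\frac{\ell(Z_y^*Z_y)(x)}{|x-y|^2}\,dy .$$
Integrate in $x$ and apply (B.1), using $|Z_y(x)-I|^2\le2|T(x)-T(y)|^2$ for $y\in\mathcal G$. Douglas's formula $\iint|T(x)-T(y)|^2/|x-y|^2=\sum_tt|\hat T_t|^2$ completes the proof. ∎

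## Appendix C. Perturbation bounds

*Proof of Lemma III.3.* If $M\le e^\omega$, then $J^i\le M\zeta_0\le\kappa$. Otherwise $H\le e^\omega\le\kappa$. Choose $j$ with $J^j(K)\le\zeta_0$. Lemma III.1 gives $\|K\|_{\mathcal W}+\|\Phi_j\|_\infty\lesssim1$, so $\|\Delta_{ji}\Phi_j\|_\infty\le1/2$. By (A.3), $\Phi_i=\Phi_j(I+z\Delta_{ji}\Phi_j)^{-1}$. Hence $\|\Phi_i\|_\infty\lesssim1$ and $J^i\le4\zeta_0\le\kappa$. ∎

**Lemma C.1.** *For all $i,j$,*
$$|F_i|+\|\Psi_i\|+\sum_t\sqrt{t+1}\,|(A^i+B^iF_i)^t|\lesssim1,\qquad |F_i-F_j|+\|\Psi_i-\Psi_j\|+\|R_i-R_j\|_{\mathcal W}\lesssim\delta .$$

*Proof.* Lemma III.3 and (1) give $\operatorname{tr}P_i\le\kappa$. With $A_c=A^i+B^iF_i$, the equation $P_i=Q+F_i^\top F_i+A_c^\top P_iA_c$ gives
$$\|F_i\|^2\le\|P_i\|,\qquad \|A_c^t\|^2\le\|P_i\|(1-1/\kappa)^t. \tag{C.1}$$
The first bound follows.

Now take $K=F_j$, for which $\|\Phi_j\|_{\mathcal W}\lesssim1$. By (A.3), this policy stabilizes system $i$ and $\|\Phi_i-\Phi_j\|_\infty\lesssim\delta^2$. Apply (1) to both systems and keep only the constant coefficient of $G_i$:
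$$P_i+(F_j-F_i)^\top(F_j-F_i)\preceq P_j+\kappa^C\delta^2I .$$
The same holds with $i$ and $j$ exchanged. Thus $\|P_i-P_j\|+\|F_i-F_j\|^2\lesssim\delta^2$. The bound on $\Psi_i-\Psi_j$ follows, and the resolvent identity gives the bound on $R_i-R_j$. ∎

*Proof of Lemma III.4.* Let $a=\|K-F\|_{\mathcal W}\le r$ and $U_i=(K-F_i)R_i$. Then $\|U_i\|_{\mathcal W}\lesssim a+\delta$ and
$$X_i=R_i(I-zB^iU_i)^{-1},\qquad G_i=U_i(I-zB^iU_i)^{-1}.$$
If $r$ is a sufficiently high power of $1/\kappa$, the Neumann series converges in $\|\cdot\|_{\mathcal W}$. Thus $K\in\mathcal K$ and
$$\|X_i-R_1\|_{\mathcal W}+\|G_i\|_{\mathcal W}\lesssim a+\delta. \tag{C.2}$$
After decreasing $r$ if necessary,
$$d^2J^i[E,E]=2\langle\Psi_i\dot G_i,\dot G_i\rangle+2\langle\Psi_iG_i,\ddot G_i\rangle\ge\big(2-\kappa^C(a+\delta)\big)\|EX_i\|_2^2\ge\|EX_i\|_2^2 .$$
By (C.1), $\|X_i^{-1}\|\le2+\|A^1+B^1F\|\le3\sqrt{J^\star}$ on the circle. Hence $\|EX_i\|_2^2\ge\|E\|_2^2/(9J^\star)$. ∎

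## Appendix D. Nearly stationary policies

Throughout this appendix $K$ is nearly stationary and $V=K-F$. Lemmas III.1, III.3 and C.1 give
$$\|V\|_{\mathcal W}\lesssim He^\omega,\qquad \|X_i\|_2+\|G_i\|_2\lesssim1,\qquad |dJ_{SA}[E]|\le\frac{\delta\|E\|_2}{H^2e^\omega}. \tag{D.1}$$

*Proof of Lemma III.5.* Take $E=V+\partial V$, which has degree less than $H$. Put $\bar A_i=A^i+B^iF$, so that $\|\bar A_i\|\lesssim1$. Differentiating $X_i^{-1}=I-z\bar A_i-zB^iV$ gives
$$\partial X_i=zX_i(\bar A_i+B^iE)X_i. \tag{D.2}$$

If $M>e^\omega$, then Lemma III.3 and (D.2) give $\|G_i+\partial G_i\|_\infty\lesssim1$. Hence $\|G_i\|_{\mathcal D}^2=\langle G_i,G_i+\partial G_i\rangle\lesssim\|G_i\|_2$.

Suppose now that $M\le e^\omega$, so $M\le\kappa$. By (D.2), the derivatives in direction $E$ are $\dot X_i=\partial X_i-zX_i\bar A_iX_i$ and
$$\dot G_i=G_i+\partial G_i+(F_i-F)X_i-zG_i\bar A_iX_i .$$
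Pair this with $\Psi_iG_i$. The first two terms contribute at least $\|G_i\|_{\mathcal D}^2$. In absolute value, the third contributes $\lesssim\delta$, and by (A.1) the fourth contributes
$$\lesssim\|G_i\|_4^2\|X_i\|_2\lesssim\|G_i\|_2\|G_i\|_{\mathcal D}.$$
The arithmetic–geometric mean inequality now gives
$$dJ^i[E]\ge\|G_i\|_{\mathcal D}^2-\kappa^C(\delta+\|G_i\|_2^2).$$
Sum over $i$. By (D.1), the left side sums to $M\,dJ_{SA}[E]\lesssim\delta$. Since $M\le\kappa$ and $\|G_i\|_2\lesssim1$, the claim follows. ∎

*Proof of Lemma III.6.* We omit the index $1$. Let $Y=\Pi_\infty[S^*\Psi G]$.

*Step 1: $Y=EX$ for an FIR direction $E$.* Let $\mathbb A$ be the closed-loop matrix of system $1$ on the stacked state $(x_t,\dots,x_{t-H+1})$, and let $\mathbb B_w=[I\ 0\ \cdots\ 0]^\top$. For any FIR direction $E$, viewed as a block row, the $t$-th coefficient of $EX$ is $E\mathbb A^t\mathbb B_w$. Since $G=VX$,
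$$\hat Y_t=\sum_{s\ge0}\hat S_s^\top\Psi\hat G_{s+t}=E\mathbb A^t\mathbb B_w,\qquad E=\sum_{s\ge0}\hat S_s^\top\Psi V\mathbb A^s .$$
This is the natural gradient direction of [3] for system $1$. From $E=YX^{-1}$ we get $\|E\|_2\lesssim He^\omega\|Y\|_2$, and so $|dJ_{SA}[E]|\lesssim\delta\|Y\|_2$.

*Step 2: $Y$ is small.* Put $\phi_i=1+|\Phi_i|+|\Phi_1|$. By (A.3), $|\Phi_i|\lesssim1+|G_i|$ pointwise. Lemma III.5 and (A.1) therefore give $\|\phi_i\|_6\lesssim1$. By (A.3) and Lemma C.1,
$$|G_i-G|\lesssim\delta\phi_i^2. \tag{D.3}$$
Since $EX_i=Y(I+z\Delta_{i1}\Phi_i)$, formula (A.4) becomes
$$\tfrac12dJ^i[E]=\big\langle S_i^*\Psi_iG_i(I+z\Delta_{i1}\Phi_i)^*,\,Y\big\rangle .$$
The first argument differs from $S^*\Psi G$ by $\lesssim\delta\phi_i^3$ pointwise. Hence $\frac12dJ^i[E]\ge\|Y\|_2^2-\kappa^C\delta\|Y\|_2$. Averaging over $i$ and using Step 1 gives $\|Y\|_2\lesssim\delta$.

*Step 3: $GB$ is small.* The strictly positive frequencies of $S^*\Psi S=S^*\Psi+zS^*\Psi GB$ form $zYB$. As $S^*\Psi S$ is Hermitian,
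$$S^*\Psi S=\Xi+zYB+(zYB)^*,\qquad \Xi=\Psi+\int(GB)^*\Psi GB\succeq I .$$
By (A.3), $\det S=\det(I+zBG)=\det X/\det R$, which has no zeros in the closed disc. Thus Lemma B.1 applies to $T=\Psi^{1/2}S\,\Xi^{-1/2}$, with $\nu\lesssim\delta$ and $\sum_tt|\hat T_t|^2\lesssim\|G\|_{\mathcal D}^2\lesssim1$. It gives
$$\log\big(1+\|GB\|_2^2/\|\Psi\|\big)\le\log\det\Xi-\log\det\Psi\lesssim\delta .$$
Hence $\|GB\|_2\lesssim\delta^{1/2}$.

*Step 4: Conclusion.* We have $\langle G,Y\rangle=\langle SG,\Psi G\rangle$. Therefore
$$\|G\|_2^2\le\langle G,Y\rangle-\langle zGBG,\Psi G\rangle\lesssim\delta\|G\|_2+\|GB\|_2\|G\|_4^2\lesssim\delta^{1/2}\|G\|_2 .$$
With (D.3), this gives $\|G_i\|_2\lesssim\delta^{1/2}$ for all $i$. Apply Lemma III.5 once more. ∎

*Proof of Lemma III.7.* Put $\eta=\delta^{1/4}$ and $a_k=\|\Pi_kV\|_{\mathcal W}$ for $0\le k\le H$. We claim that there are $r_0\le r$ and $\beta$, both universal powers of $\kappa$, such that $a_k\le r_0$ implies
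$$a_k\le\beta(\eta+a_k^2)\qquad\text{and, if }k<H,\qquad a_{k+1}\le a_k+\beta\eta. \tag{D.4}$$
Given the claim, decrease $r_0$ to at most $1/(2\beta)$ and take $C_0$ so large that $3\beta\eta\le r_0$. Then $a_k\le r_0$ forces $a_k\le2\beta\eta$, and hence $a_{k+1}\le r_0$. Since $a_0=0$, induction gives $a_H\le r$, as required.

To prove the claim, suppose $a_k\le r_0$. Let $\tilde V=\Pi_kV$, and mark with a tilde all quantities belonging to the policy $\tilde K=F+\tilde V$. They satisfy (C.2). By causality, $\Pi_k\tilde G_i=\Pi_kG_i$.

*Step 1: The truncated policy has small Dirichlet norm.* From $V=G_1X_1^{-1}=G_1R_1^{-1}-zG_1B^1V$ we get
$$\Pi_{k+1}V=\Pi_{k+1}\big[G_1R_1^{-1}-z(\Pi_kG_1)B^1\tilde V\big].$$
Here $\|G_1\|_{\mathcal D}\lesssim\eta$ and $\|\Pi_kG_1\|_{\mathcal W}\le\|\tilde G_1\|_{\mathcal W}\lesssim a_k+\delta$. By (A.2),
$$\|\tilde V\|_{\mathcal D}\le\|\Pi_{k+1}V\|_{\mathcal D}\lesssim\eta+(a_k+\delta)\|\tilde V\|_{\mathcal D}.$$
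For small $r_0$ the last term can be absorbed, so $\|\Pi_{k+1}V\|_{\mathcal D}\lesssim\eta$. This proves the second inequality in (D.4).

The second bound in (A.2) now shows that $U_i=(\tilde K-F_i)R_i$ has $\|U_i\|_{\mathcal D}\lesssim\eta$. Also $\|U_i\|_{\mathcal W}\lesssim a_k+\delta$. The same absorption applied to $\tilde G_i=U_i+zU_iB^i\tilde G_i$ gives $\|\tilde G_i\|_{\mathcal D}\lesssim\eta$.

*Step 2: Truncation barely changes the first $k$ gradient blocks.* The difference $e_i=G_i-\tilde G_i$ is divisible by $z^k$ and has $\|e_i\|_{\mathcal D}\lesssim\eta$. So $\|e_i\|_2\lesssim\eta/\sqrt{k+1}$, and (A.1) gives the same bound for $\|e_i\|_6^3$.

By (A.3), the $i$-th summand of $\rho$ is
$$(I+zG_iB^i)^*\Psi_iG_i(I+zB^iG_i)^*R_i^* .$$
Since $\|\tilde G_i\|_\infty\lesssim1$, replacing $G_i$ by $\tilde G_i$ changes it by $\lesssim|e_i|+|e_i|^3$ pointwise. Hence $\|\rho-\tilde\rho\|_2\lesssim\eta/\sqrt{k+1}$. By Cauchy–Schwarz and (A.4),
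$$\|\Pi_k\tilde\rho\|_{\mathcal W}\le\sqrt k\,\big(\|\nabla J_{SA}(K)\|_2+\|\rho-\tilde\rho\|_2\big)\lesssim\eta .$$

*Step 3: Linearization.* Lemma C.1 and (C.2) give $\|\tilde\rho-\Psi_1\tilde VR_1R_1^*\|_{\mathcal W}\lesssim a_k^2+\delta$. Therefore
$$\|\Pi_k[\tilde VR_1R_1^*]\|_{\mathcal W}\lesssim\eta+a_k^2 .$$
For $k\ge1$, the coefficients on the left form the block row $\tilde V\Sigma$, where $\Sigma$ is the stationary covariance of $(x_t,\dots,x_{t-k+1})$ under $x_{t+1}=\bar A_1x_t+w_t$. This process is Gaussian and Markov, so $\Sigma^{-1}$ is block tridiagonal. Moreover, $R_1R_1^*\succeq(1+\|\bar A_1\|)^{-2}I$ gives $\|\Sigma^{-1}\|\lesssim1$. Hence
$$a_k\le3\|\Sigma^{-1}\|\,\|\Pi_k[\tilde VR_1R_1^*]\|_{\mathcal W}\lesssim\eta+a_k^2,$$
which completes (D.4). ∎

## Appendix E. Construction of the counterexample

**Lemma E.1.** *For each $h\ge3$ there is a real polynomial $p$ of degree $h$, without zeros in the closed disc, such that*
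$$p(0)=1,\qquad \|1/p\|_2^2\le e,\qquad \mu:=p(1)\le e^{-\sqrt h/2}.$$
*Write $p=\mu+(1-z)q$. There is a universal $C_1$ such that $\Lambda=e^{C_1\sqrt h}$ satisfies $\Lambda\ge\max\{20,1/\mu\}$, and on the closed disc $\Lambda^{-1}\le|q|\le\Lambda$ and $|q'|\le\Lambda$.*

*Proof.* Let $a=(h+1)^{-1/2}\le1/2$ and $p_0=1$. Define the polynomials
$$p_{k+1}=p_k(1-ab_k),\qquad b_k(z)=z^{k+1}p_k(1/z)/p_k(z).$$
Inductively, $p_k$ has no zeros in the closed disc, and $b_k$ is analytic there with $|b_k|=1$ on the circle, $b_k(0)=0$ and $b_k(1)=1$.

For $j\ge1$, the function $b_k^j|p_k|^{-2}=b_k^{j-1}z^{k+1}p_k^{-2}$ has mean zero. Expanding $|1-ab_k|^{-2}=(1-a^2)^{-1}\sum_{j\in\mathbb Z}a^{|j|}b_k^j$ gives $\|1/p_{k+1}\|_2^2=\|1/p_k\|_2^2/(1-a^2)$.

Take $p=p_h$. Then $\|1/p\|_2^2=(1+1/h)^h\le e$ and $\mu=(1-a)^h\in[e^{-2\sqrt h},e^{-\sqrt h/2}]$. Since $b_0=z$, on the closed disc
$$\mu\,\frac{|1-az|}{1-a}\le|p|\le(1+a)^h\le e^{\sqrt h}. \tag{E.1}$$
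The coefficients of $q$ are partial sums of those of $p-\mu$, so $|q|+|q'|\le e^{O(\sqrt h)}$.

By (E.1), $|p|>\mu$ in the open disc, so $q$ has no zeros there. Letting $z\uparrow1$ in (E.1) gives $q(1)\ge\mu a$. On the circle, $|1-az|^2=(1-a)^2+a|1-z|^2$, so
$$|p|-\mu\ge\tfrac\mu2\big(1-\mu^2/|p|^2\big)\ge\mu a|1-z|^2/8 .$$
Thus $|q|\ge\mu a|1-z|/8$ there, and
$$\mu a\le|q(z)|+\|q'\|_\infty|1-z|\le|q(z)|\big(1+8\|q'\|_\infty/(\mu a)\big).$$
This gives $|q|\ge e^{-O(\sqrt h)}$ on the circle. The minimum modulus principle extends the bound to the disc. ∎

*Proof of Theorem IV.1.* Apply Lemma E.1 with $h=\min\{H,\lfloor(\log M/(70C_1))^2\rfloor\}$, so that $M\ge\Lambda^{70}$. For large $C$ we have $h\ge3$ and $\mu\le1/8$. Put $\gamma=\Lambda^{-4}$, $\sigma=\Lambda^{-10}$ and $s=1-z$.

*Step 1: The systems.* Let $\Omega$ range over the four functions
$$\Omega(z)=\begin{bmatrix}\sigma'&\gamma'\\-\gamma's&\sigma'\end{bmatrix},\qquad \sigma'=\pm\sigma,\quad\gamma'=\pm\gamma,$$
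and their four transposes. Each defines a *barrier system*
$$B=((1-\mu)I+\hat\Omega_0)^{-1},\qquad A=-B\hat\Omega_1 .$$
The other $M-8$ systems are $(A,B)=(0,I)$. The barrier systems satisfy $\|B-I\|\le3\mu$ and $\|A\|\le2\gamma\le\mu$. Hence $\tau_B\le2$ and $\varepsilon_{\rm het}\le8e^{-\sqrt h/2}$, which gives the stated bound. For a barrier system and any policy,
$$B^{-1}X^{-1}=Z_K+\Omega,\qquad Z_K(z)=(1-\mu)I-zK(z).$$
Every cost is at least $2$. The zero policy costs $2$ on $(0,I)$ and less than $3$ on each barrier system. Therefore $2\le J^\star\le2+8/M$.

*Step 2: The initial policy.* Let $K^{(0)}=z^{-1}(1-p)I$. It stabilizes $(0,I)$ with cost $2(2\|1/p\|_2^2-1)<9$. Since $Z_{K^{(0)}}=sqI$, each barrier system has
$$d:=\det(Z_{K^{(0)}}+\Omega)=(sq+\sigma')^2+\gamma^2s .$$
For $|z|\le1$ and $s\ne0$,
$$d/s=sq^2+2\sigma'q+\gamma^2+\sigma^2/s .$$
Here $\operatorname{Re}s\ge0$, $|2\sigma'q|\le\gamma^2/2$ and $|q^2-q(1)^2|\le2\Lambda^2|s|$, with $q(1)$ real. There are two cases.

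- If $|s|\le\Lambda^{-5}/3$, then $\operatorname{Re}(d/s)\ge\gamma^2/2-2\Lambda^2|s|^2\ge\gamma^2/4$.
- Otherwise, $|d/s|\ge\frac13\Lambda^{-7}-\frac32\Lambda^{-8}-3\Lambda^{-15}\ge\gamma^2/4$.

Consequently $|d-\sigma^2|\le3\Lambda^2|s|\le12\Lambda^{10}|d|$. It follows that $|d|\ge\Lambda^{-31}$ on the whole closed disc, so $K^{(0)}\in\mathcal K$.

A $2\times2$ matrix $Z$ satisfies $|Z^{-1}|=|Z|/|\det Z|$. On the circle this gives $|X|\le\Lambda^{33}$, while $\|K^{(0)}(z)\|\le3\Lambda$. Each barrier cost is thus at most $\Lambda^{69}$, and $\zeta_0\le9+8\Lambda^{69}/M\le10$.

*Step 3: The trap.* For a real $2\times2$ matrix $Z$, put
$$u=\tfrac12|\operatorname{tr}Z|,\qquad v=\max\{|Z_{12}|,|Z_{21}|\},\qquad \psi(Z)=u+v .$$
Let $K\in\mathcal K$, and suppose that $Z=Z_K(z)$ satisfies $\psi(Z)=\sigma$ at some $z\in[0,1]$.

The family of functions $\Omega$ is closed under transposition, so we may assume $v=|Z_{21}|$. Choose the signs so that $\sigma'\operatorname{tr}Z\le0$ and $\gamma'Z_{21}=\gamma v$. Then $(Z_{11}+\sigma')(Z_{22}+\sigma')\le(\sigma-u)^2=v^2$. Since $v\le\sigma\le\gamma/2$,
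$$\det(Z+\Omega(z))\le2v^2-\gamma v+\gamma s(v+\gamma)\le2\gamma^2s .$$
The determinant of $Z_K+\Omega$ is positive at $0$, and by stability it stays positive on $[0,1]$. Hence $s>0$.

The matrix $Z+\Omega(z)$ has an entry of modulus at least $\gamma-v\ge\gamma/2$. Its inverse is $X(z)B$, so $|X(z)|\ge1/(8\gamma s)$. By Cauchy–Schwarz, the cost of $K$ on this barrier system is at least
$$\|X\|_2^2\ge(1-z^2)|X(z)|^2\ge\frac1{64\gamma^2s}\ge11. \tag{E.2}$$

Since $s>0$ was forced, no $K\in\mathcal K$ has $\psi(Z_K(1))=\sigma$. We have $\psi(Z_{K^{(0)}}(1))=0$, so $\psi(Z_K(1))<\sigma$ throughout the connected component of $K^{(0)}$. On the other hand, $\psi(Z_K(0))=1-\mu>\sigma$. Every $K$ in this component therefore has $\psi(Z_K(z))=\sigma$ for some $z\in(0,1)$, and (E.2) applies. Hence
$$J_{SA}(K)\ge2+9/M\ge J^\star+1/M. \qquad ∎$$
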